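\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JSD}{\mathrm{JSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{One Natural-Gradient Discriminator Step Suffices for Non-Parametric Adversarial Nets on Data with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The original convergence argument for adversarial nets assumes that the discriminator is optimal at every iteration, whereas training gives it a single step. We remove this assumption in a non-parametric model of training. The model uses the original log loss and the non-saturating generator objective, with no gradient penalty, weight decay or entropy term. In each round the generator moves its samples uphill in $\log D$ by a finite-difference step of size $\eta$. The discriminator then takes one proximal natural-gradient step of size $\tau$, in the Fisher metric of the data. We assume that the data density changes by a bounded factor along the generator's moves and that the initial KL divergence is finite. We construct a Lyapunov function that never increases when $\eta\le c\sqrt{\tau}/\log(3/\tau)$, a condition that allows every ratio of the two step sizes. If the data distribution has a spectral gap for the moves, the iterates converge to it. Under a log-Sobolev inequality they converge exponentially fast. The dimension enters only through the constants in these assumptions. Conversely, a bottleneck in the data distribution makes this form of training slow, even with an optimal discriminator.
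\end{abstract}

\section{Introduction}

Goodfellow et al.~\cite{gan} introduced adversarial nets together with a convergence argument, set in the space of probability densities. The argument requires the discriminator to reach its optimum before every update of the generator. Their experiments give the discriminator one step. They also warn that a generator which runs ahead of its discriminator may collapse onto a few outputs, a failure they call the Helvetica scenario. This leaves a basic question open even for models of unlimited capacity: how closely must the discriminator follow the generator?

The difficulty is that a lagging discriminator describes where the generator used to be. Samples keep moving toward a region after it has been filled, and no divergence need decrease at each step~\cite{fedus}. The usual theory of convex-concave games does not apply either. The non-saturating game is not zero-sum, and a generator that moves its samples can only transport mass from the places where it currently has some.

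We answer the question for a non-parametric algorithm with local generator moves and a natural-gradient discriminator. The main observation is that training behaves like a damped mechanical system. The divergence $\KL(p_g\|p_{\rm data})$ is its potential energy. The squared slope of $\log D$, averaged over the \emph{data}, is its kinetic energy. The terms that exchange energy between the two cancel, and the log loss supplies friction.

To state the consequences, suppose that the data density changes by a bounded factor along the generator's moves and that the initial KL divergence is finite. Suppose also that the step sizes $\eta$ of the generator and $\tau$ of the discriminator satisfy $\eta\le c\sqrt\tau/\log(3/\tau)$. This permits a generator arbitrarily faster than the discriminator, provided both steps are small.
\begin{itemize}
\item The KL divergence never exceeds twice its initial value, so the generator cannot collapse onto sets of vanishing data probability (Theorem~\ref{thm:lyap}).
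\item If the data have a spectral gap $\lambda$ for the moves, the iterates converge with constant step sizes. The bound tolerates errors in the discriminator step (Theorem~\ref{thm:gap}).
\item If $\lambda$ is a log-Sobolev constant, convergence is exponential. Once $\tau\ge\eta\sqrt\lambda$, up to logarithmic factors, we obtain the same rate as for the optimal discriminator (Theorem~\ref{thm:exp}).
\item Under a spectral gap, the average of $N\ge1/\tau$ iterates obeys a bound that does not involve $\tau$ (Theorem~\ref{thm:avg}).
\end{itemize}
Some mixing assumption is needed for fast convergence (Proposition~\ref{prop:lower}). We do not prove convergence for fixed-size perceptrons trained by plain stochastic gradient descent.

\section{Related work}

One line of work keeps the discriminator optimal, or close to it, so that training becomes descent on a divergence. Johnson and Zhang~\cite{johnson} analyze functional gradient steps of this kind. Huang and Zhang~\cite{huang} prove that the transport gradient flow of the Jensen--Shannon divergence converges to the data. These are the closest results for generators that move samples. The assumption matters: in a two-Gaussian model, Li et al.~\cite{li} prove convergence with an optimal discriminator and observe failure with first-order updates.

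A second line allows the discriminator to lag and studies local equilibria. Nagarajan and Kolter~\cite{nagarajan} prove local stability. Heusel et al.~\cite{heusel} use two time scales to reach local Nash equilibria. Mescheder et al.~\cite{mescheder} show that unregularized training can fail on singular data, and restore local convergence by penalizing the discriminator's gradient on the data. Our kinetic energy resembles their penalty, but it appears only in the analysis.

Global results are known for particular parametric models, such as one-layer generators~\cite{lei} and linear discriminators~\cite{balaji}. They are also known for zero-sum games over measures, using reweighting of particles~\cite{hsieh,domingo} or entropy regularization with separated time scales~\cite{lu}. We know of no earlier global result for the unregularized non-saturating game with local moves and an arbitrary ratio of step sizes.

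Several ingredients come from elsewhere. Our generator step is a clipped form of Smith's dynamic~\cite{smith} and of the upwind transport studied by Esposito et al.~\cite{esposito}. Population games with lagged payoffs have been analyzed by passivity~\cite{fox,park}, for finitely many strategies with all switches allowed. The energy used there weights switches by the current population, whereas ours weights them by the target. An entropy plus a squared gradient is a known energy for self-repelling motion~\cite{toth} and for chemorepulsion~\cite{cieslak}. Proposition~\ref{prop:pde} is an analogue for the adversarial game with a non-uniform target. Adding a small corrector to obtain strict decay is the method of hypocoercivity~\cite{villani}.

\section{Adversarial nets with a lagging discriminator}

Let $p$ be the data distribution on a standard Borel space. Let $q$ be the generator's distribution and $r=dq/dp$. A discriminator is a measurable function $D$ with values in $(0,1]$. As in~\cite{gan}, it seeks to increase
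\[
V(q,D)=\E_p\log D+\E_q\log(1-D),
\]
while the generator seeks to increase the non-saturating objective $\E_q\log D$.

\paragraph{The discriminator step.}
For $\tau\in(0,1]$, the new discriminator $D'$ maximizes
\[
\tau V(q,D')-(1-\tau)\,\E_p\,\KL\big(\mathrm{Bernoulli}(D)\,\|\,\mathrm{Bernoulli}(D')\big).
\]
This is a weighted cross-entropy problem on real and generated samples. Maximizing pointwise gives
\begin{equation}\label{eq:D}
D'=\frac{(1-\tau)D+\tau}{1+\tau r}=D+\tau\,\frac{1-D-rD}{1+\tau r}.
\end{equation}
The direction $1-D-rD$ is the natural gradient~\cite{amari} of $V$ for the Fisher metric $\E_p[\dot D^2/(D(1-D))]$. The choice $\tau=1$ gives the optimal discriminator $1/(1+r)$. For small $\tau$, and where $r$ is of order one, $D$ needs about $1/\tau$ rounds to respond to the generator.

\paragraph{The generator step.}
A Markov kernel $Q$ describes the moves available to a sample. A sample at $x$ draws $y\sim Q(x,\cdot)$ and moves there with probability
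\begin{equation}\label{eq:G}
\eta\,\rho\big(\log D(y)-\log D(x)\big),\qquad \rho(s)=\min\{1,s_+\},\quad \eta\in(0,1].
\end{equation}
Otherwise it stays at $x$.

For example, let $Q$ choose a random neighbor on a grid of mesh $h$ in $d$ dimensions. If $\log D$ is smooth, the mean displacement is $\frac{\eta h^2}{2d}(\nabla\log D(x)+O(h))$. To leading order, the step is thus a backpropagation step on the sample, stochastically rounded to the grid. The same rule applies to discrete data, with $Q$ changing one symbol.

\begin{algorithm}[h]
\caption{Non-parametric adversarial training with one discriminator step per round.}
\label{alg}
\begin{algorithmic}
\STATE Start from a generator distribution $q_0$ and $D_0\equiv\frac12$.
\FOR{$n=0,1,2,\dots$}
\STATE Move samples of $q_n$ by rule~\eqref{eq:G}, using $D_n$. Call their new distribution $q_{n+1}$.
\STATE Obtain $D_{n+1}$ from $D_n$ by rule~\eqref{eq:D}, using $q_{n+1}$.
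\ENDFOR
\end{algorithmic}
\end{algorithm}

The generator sees the data only through $D_n$. Its update can be realized exactly by appending one stochastic layer to the current sampler.

The reason for convergence is easiest to see in the formal limit of small steps and fine mesh, where samples follow $\nabla\log D$. The next proposition explains our choice of energy. The later proofs do not use it.

\begin{proposition}\label{prop:pde}
Let $p$ be a smooth positive density on a flat torus and let $\gamma>0$. Every smooth positive solution of
\[
\partial_tq=-\mathrm{div}(q\nabla\log D),\qquad \partial_tD=\gamma(1-D-rD)
\]
satisfies
\[
\frac{d}{dt}\Big[\KL(q\|p)+\frac1{2\gamma}\E_p|\nabla\log D|^2\Big]=-\E_p\frac{|\nabla\log D|^2}{D}.
\]
\end{proposition}

\begin{proof}
Put $u=\log D$. Integration by parts gives $\frac d{dt}\KL(q\|p)=\E_p[\nabla u\cdot\nabla r]$. Since $\partial_tu=\gamma(e^{-u}-1-r)$, the second term has derivative $-\E_p[e^{-u}|\nabla u|^2]-\E_p[\nabla u\cdot\nabla r]$. Add the two.
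\end{proof}

\section{Theoretical Results}

An expectation without subscript is over the pair $x\sim p$, $y\sim Q(x,\cdot)$. We write $f_x=f(x)$ and $\Delta f=f_y-f_x$. Throughout, we assume that $\KL_0:=\KL(q_0\|p)$ is finite and that, for some $C\ge1$,
\begin{equation}\label{eq:C}
\E f_y\le C\,\E_pf\qquad\text{for all }f\ge0.\tag{A}
\end{equation}
This holds if $Q$ is symmetric and the density of $p$ changes by a factor of at most $C$ along a move. The letters $K$ and $c$ denote positive constants that depend only on $C$. They may change from line to line unless they carry a subscript.

Where stated, we also assume a Poincar\'e inequality (a spectral gap) or a log-Sobolev inequality, with a constant $\lambda\in(0,1]$:
\begin{align}
\lambda\,\Var_p(f)&\le\E(f_x-f_y)_+^2 &&\text{for all }f\in L^2(p),\tag{P}\label{eq:P}\\
\lambda\,\Ent_p(f^2)&\le\E(f_x-f_y)_+^2 &&\text{for all }0\le f\in L^2(p).\tag{LS}\label{eq:LS}
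\end{align}
Here $\Ent_p(f)=\E_p[f\log(f/\E_pf)]$. For symmetric $Q$, the right side is at least the Dirichlet form of the Metropolis chain with proposal $Q$ and target $p$. So the constants of that chain may be used.

The condition on the step sizes is
\begin{equation}\label{eq:step}
\eta\le c_0\,\frac{\sqrt\tau}{\Lambda},\qquad \Lambda=\log\frac3\tau,\tag{S}
\end{equation}
where $c_0\le1/(4C)$ is a sufficiently small constant depending only on $C$. For any prescribed ratio $\eta/\tau$, it holds when $\tau$ is small enough.

Section~\ref{sec:lyap} constructs the Lyapunov function. Section~\ref{sec:conv} deduces convergence, and Section~\ref{sec:lower} gives the lower bound.

\subsection{A Lyapunov function}\label{sec:lyap}

Set
\[
u=\log D,\qquad S=1/D,\qquad m=1+r,\qquad \nu=(1-\tau)/\tau.
\]
Both $S$ and $m$ are at least $1$, and $D$ is optimal exactly when $S=m$. A \emph{state} is a pair $(q,D)$ with $\KL(q\|p)<\infty$ and $\E_pS<\infty$. We consider one round from an arbitrary state and mark the new values with primes. By~\eqref{eq:C}, $q'\ll p$.

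Rule~\eqref{eq:D} becomes
\begin{equation}\label{eq:S}
S'=S\,\frac{m'+\nu}{S+\nu}=S+t\,(m'-S),\qquad t=\frac S{S+\nu}\in[\tau,1].
\end{equation}
In particular $S'$ lies between $S$ and $m'$, and $S'\ge tm'$. Solving for $m'$ gives
\begin{equation}\label{eq:m}
m'=S'-\nu\delta+\nu\psi(\delta),\qquad \delta=u'-u,\quad \psi(\delta)=e^{-\delta}-1+\delta\ge0.
\end{equation}

From now on, $\rho$ without an argument means $\rho(\Delta u)$. Let $H(s)=\int_0^s\rho(v)\,dv$. Two nonnegative quantities will be dissipated:
\[
I=\E\,\iota,\quad \iota=\rho\cdot(S_x-S_y),\qquad\qquad J=\E_p\,g,\quad g=\frac{t\,(m'-S)^2}{S+S'}.
\]
The first measures how far the discriminator is from constant. The second measures how far it is from optimal. Both are finite, since $\iota\le S_x$ and $g\le|m'-S|$.

\begin{lemma}\label{lem}
The following inequalities hold pointwise.
\begin{enumerate}
\item[(a)] $\rho^2S_w\le2\iota$ for $w\in\{x,y\}$, \ $H(\Delta u)\le\iota$, \ and \ $(\sqrt{S_x}-\sqrt{S_y})_+^2\le2\iota$.
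\item[(b)] $|m'-S|\le g+\sqrt{2Sg/\tau}$ \ and \ $|S'-S|\le g+\sqrt{2Sg}$.
\item[(c)] $\nu\psi(\delta)+\nu H(|\delta|)\le Kg$.
\item[(d)] $(\sqrt{m'}-\sqrt S)^2\le2g/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All terms vanish unless $S_y<S_x$. In that case $S_x-S_y=S_x(1-e^{-\Delta u})\ge\rho S_x/2$, which gives the first claim. The second follows from $H(\Delta u)\le\rho\,\Delta u$ and $\Delta u=\log S_x-\log S_y\le S_x-S_y$. The third follows from $\sqrt{S_x}-\sqrt{S_y}=\sqrt{S_x}(1-e^{-\Delta u/2})\le\rho\sqrt{S_x}$.

(b) Let $a=|m'-S|$. Then $ta^2=g(S+S')\le g(2S+ta)$, so $a\le g+\sqrt{2Sg/t}$. Now use $\tau\le t\le1$ and $|S'-S|=ta$.

(c) We may assume $\nu>0$. Let $z=S'/S=e^{-\delta}$, so that $g=(S+\nu)(z-1)^2/(1+z)$. For $z\ge\frac12$, both $\psi(\delta)=z-1-\log z$ and $H(|\log z|)$ are at most $K(z-1)^2/(1+z)$. For $z<\frac12$, both are at most $\delta$, and $g\ge S/6$. In this case~\eqref{eq:S} gives $z\ge\nu/(S+\nu)$, and hence $\nu\delta\le\nu\log(1+S/\nu)\le S$.

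(d) Use $t\ge\tau$ and $S+S'\le2(\sqrt{m'}+\sqrt S)^2$.
\end{proof}

We first bound the effect of the generator step. It is important that the bound is an average over moves that start from $p$, although the samples actually start from $q$.

\begin{proposition}\label{prop:KL}
$\KL(q'\|p)\le\KL(q\|p)+\eta\,\E[\rho\,\Delta r']$.
\end{proposition}

\begin{proof}
Let $P$ be the Markov kernel of the generator step, so $q'=qP$. Apply Young's inequality $ab\le a\log a-a+e^b$ with $a=r(x)$ and $b=\log r'(w)$, and integrate against $p(dx)P(x,dw)$. This gives
\[
\KL(q'\|p)\le\KL(q\|p)-1+\E_p[Pr'].
\]
Finally, $\E_p[Pr']=1+\eta\,\E[\rho\,\Delta r']$.
\end{proof}

The right side is finite by~\eqref{eq:C}, so $(q',D')$ is again a state. Define the energy
\[
\mathcal E=\KL(q\|p)+\eta\nu\,\Phi,\qquad \Phi=\E\,H(\Delta u).
\]

\begin{proposition}\label{prop:energy}
There is a constant $K_1\ge1$ such that $\mathcal E'\le\mathcal E-\frac12\eta I+K_1\eta J$.
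\end{proposition}

\begin{proof}
By~\eqref{eq:m},
\[
\rho\,\Delta r'=-\iota+\rho\,\Delta(S'-S)-\nu\rho\,\Delta\delta+\nu\rho\,\Delta(\psi(\delta)).
\]
Since $|\rho(s+v)-\rho(s)|\le\rho(|v|)$, we also have
\[
H(\Delta u')-H(\Delta u)\le\rho\,\Delta\delta+H(|\Delta\delta|)\le\rho\,\Delta\delta+2H(|\delta_x|)+2H(|\delta_y|).
\]
The last step uses the convexity of $H$ and $H(2s)\le4H(s)$. Multiply this inequality by $\nu$ and add it to the identity above. The terms $\nu\rho\,\Delta\delta$ cancel, and Lemma~\ref{lem}(a)--(c) gives
\[
\rho\,\Delta r'+\nu\big(H(\Delta u')-H(\Delta u)\big)\le-\iota+K\sum_{w\in\{x,y\}}\big(g_w+\sqrt{g_w\,\iota}\big).
\]
By~\eqref{eq:C} and Cauchy--Schwarz, the expectation of the right side is at most $-I+K(J+\sqrt{IJ})\le-\frac12I+K_1J$. Proposition~\ref{prop:KL} completes the proof.
\end{proof}

The error $K_1\eta J$ comes from taking finite steps. We absorb it with a third term, which measures the lag. Put $Z=3/\tau$, so that $\log Z=\Lambda\ge1$, and define
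\[
\Gamma=\E_p\Psi(m,S),\qquad \Psi(m,S)=S\int_1^{m/S}\log\min\{z,Z\}\,dz.
\]
The function $\Psi$ is convex in $m$, and
\[
\partial_m\Psi=\log\min\{m/S,Z\},\qquad \partial_S\Psi=1-\min\{m/S,Z\}.
\]
Moreover $0\le\Psi(m,S)\le B(m,S)$, where $B(a,b)=a\log(a/b)-a+b$.

\begin{proposition}\label{prop:lag}
There is a constant $K_2\ge1$ such that, whenever $\eta\Lambda$ is at most a sufficiently small constant,
\[
\Gamma'\le\Gamma-\tfrac18J+K_2\,\eta\Lambda\Big(1+\frac{\eta\Lambda}\tau\Big)I.
\]
\end{proposition}

\begin{proof}
\emph{The discriminator step.} We have
\[
\Psi(m',S)-\Psi(m',S')=\int_S^{S'}\big(\min\{m'/s,Z\}-1\big)\,ds.
\]
The integrand has the sign of $S'-S$ throughout the interval. On the half of the interval adjacent to $S$, we have $|m'-s|\ge|m'-S|/2$ and $s\le S+S'$. On that half, the integrand therefore has absolute value at least $|m'-S|/(2(S+S'))$. The truncation at $Z$ does not affect this bound, because $(m'-S)/(S+S')\le1/\tau\le Z-1$. The half interval has length $t|m'-S|/2$, so
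\begin{equation}\label{eq:gain}
\Psi(m',S')\le\Psi(m',S)-g/4.
\end{equation}

\emph{The generator step.} Let $\ell=\log\min\{m'/S,Z\}$, with positive and negative parts $\ell^+$ and $\ell^-$. Then
\[
\ell^+\le\Lambda,\qquad S\ell^+\le(m'-S)_+,\qquad m'\ell^-\le(S-m')_+.
\]
Since $q'\ge(1-\eta)q$ and $\eta\le\frac12$, we have $r\le2m'$. In particular $\ell$ is integrable under both $q$ and $q'$. By convexity,
\[
\E_p[\Psi(m',S)-\Psi(m,S)]\le\E_p[(r'-r)\ell]=\eta\,\E[r_x\,\rho\,\Delta\ell]\le2\eta\,\E[\rho\,m'_x(\ell_y^++\ell_x^-)].
\]
Write $m'_x=(m'_x-S_x)+(S_x-S_y)+S_y$ in the term containing $\ell_y^+$. Where $\rho>0$, this gives
\[
m'_x(\ell_y^++\ell_x^-)\le\Lambda|m'_x-S_x|+|m'_y-S_y|+\Lambda(S_x-S_y).
\]
By Lemma~\ref{lem}(a) and (b), $\rho\,|m'_w-S_w|\le g_w+2\sqrt{g_w\iota/\tau}$ for $w\in\{x,y\}$. Hence
\begin{align*}
\E_p[\Psi(m',S)-\Psi(m,S)]&\le K\eta\Lambda\big(J+\sqrt{IJ/\tau}+I\big)\\
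&\le\tfrac18J+K_2\Big(\frac{\eta^2\Lambda^2}\tau+\eta\Lambda\Big)I
\end{align*}
once $K\eta\Lambda\le\frac1{16}$. Add the expectation of~\eqref{eq:gain}.
\end{proof}

\begin{theorem}\label{thm:lyap}
Assume~\eqref{eq:C} and~\eqref{eq:step}. Let
\[
L=\KL(q\|p)+\eta\nu\,\Phi+\beta\,\Gamma,\qquad \beta=\frac1{4K_2\Lambda(1+\eta\Lambda/\tau)}.
\]
From every state, one round gives
\begin{equation}\label{eq:lyap}
L'\le L-\tfrac14\eta I-\tfrac1{16}\beta J.
\end{equation}
Along Algorithm~\ref{alg}, $\KL(q_n\|p)\le L_n\le L_0\le2\KL_0$ for all $n$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:energy} and~\ref{prop:lag} give $L'\le L-\frac14\eta I-(\frac18\beta-K_1\eta)J$. By~\eqref{eq:step},
\[
\eta/\beta=4K_2(\eta\Lambda+\eta^2\Lambda^2/\tau)\le4K_2(c_0+c_0^2).
\]
So $\beta\ge16K_1\eta$ when $c_0$ is small, which proves~\eqref{eq:lyap}.

Initially $S\equiv2$ and $\Phi=0$. The function $B$ is jointly convex and homogeneous, hence subadditive, so $B(1+r,2)\le B(r,1)$. Thus $\Gamma_0\le\E_pB(r_0,1)=\KL_0$. Since $\beta\le1$, we get $L_0\le2\KL_0$.
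\end{proof}

By the data processing inequality, every set $A$ with $0<p(A)<1$ therefore satisfies
\[
q_n(A)\le\frac{2\KL_0+\log2}{\log(1/p(A))}\qquad\text{for all }n.
\]
This limits the Helvetica scenario uniformly in time, without any mixing assumption.

\subsection{Convergence of Algorithm~\ref{alg}}\label{sec:conv}

Let $I_n$, $J_n$ and $g_n$ refer to the round that starts from $(q_n,D_n)$. Define the rate
\[
\omega=\min\Big\{\eta\lambda,\ \frac{\tau^2}{(\tau+\eta)\Lambda^3}\Big\}.
\]
It satisfies
\begin{equation}\label{eq:omega}
\omega\le\eta\lambda,\qquad\omega\le\tau,\qquad\omega\le K\beta\tau/\Lambda.
\end{equation}
For the optimal discriminator, $\omega=\eta\lambda$. The same is true whenever $\tau\ge2\Lambda^3\eta\sqrt\lambda$.

Our first result allows an inexact discriminator, such as a network fitted to finitely many samples. We say that round $n$ has \emph{error} $\varepsilon_n$ if it produces a discriminator $D_{n+1}$ with $\E_p|1/D_{n+1}-1/D'|\le\varepsilon_n$, where $D'$ is the exact step from $D_n$ against $q_{n+1}$.

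\begin{theorem}\label{thm:gap}
Assume~\eqref{eq:C}, \eqref{eq:step} and~\eqref{eq:P}. If the rounds have errors $\varepsilon_n$, then for every $N$,
\[
\sum_{n=1}^N\JSD(q_n\|p)\le\frac K\omega\Big(\KL_0+\frac1\tau\sum_{n<N}\varepsilon_n\Big).
\]
In particular, $q_n\to p$ in Jensen--Shannon divergence and in total variation if the errors are zero or summable.
\end{theorem}

\begin{proof}
Bound each KL term in the Jensen--Shannon divergence by the corresponding $\chi^2$ divergence. Using $(\sqrt m+\sqrt2)^2\le6m$ and $\E_pm=2$, we obtain
\[
\JSD(q\|p)\le\frac12\E_p\frac{(r-1)^2}{1+r}\le3\,\E_p(\sqrt m-\sqrt2)^2\le6\,\Var_p(\sqrt m).
\]
By~\eqref{eq:P} and Lemma~\ref{lem}(a) and (d),
\[
\Var_p(\sqrt{m_{n+1}})\le2\Var_p(\sqrt{S_n})+2\,\E_p(\sqrt{m_{n+1}}-\sqrt{S_n})^2\le\frac{4I_n}\lambda+\frac{4J_n}\tau.
\]
Together with~\eqref{eq:omega}, this shows that an exact round decreases $L$ by at least $c\,\omega\,\JSD(q_{n+1}\|p)$.

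It remains to replace the exact discriminator by $D_{n+1}$. The function $H$ is $1$-Lipschitz, and so is $\log$ on $[1,\infty)$. Hence $\Phi$ changes by at most $(1+C)\varepsilon_n$. Since $|\partial_S\Psi|\le Z$, the term $\Gamma$ changes by at most $3\varepsilon_n/\tau$. Therefore
\[
L_{n+1}\le L_n-c\,\omega\,\JSD(q_{n+1}\|p)+K\varepsilon_n/\tau.
\]
Sum over $n$, using $L_N\ge0$ and $L_0\le2\KL_0$. Pinsker's inequality gives the statement about total variation.
\end{proof}

In the rest of the paper the rounds are exact.

\begin{theorem}\label{thm:exp}
Assume~\eqref{eq:C}, \eqref{eq:step} and~\eqref{eq:LS}. Then for every $n$,
\[
\KL(q_n\|p)\le K\,e^{-c\,\omega n}\,\KL_0.
\]
\end{theorem}

\begin{proof}
Fix $n\ge1$. We bound $L_n$ by the dissipation in rounds $n-1$, $n$ and $n+1$. We use the comparison
\begin{equation}\label{eq:B}
B(a,b)\asymp(\sqrt a-\sqrt b)^2\big(1+\log_+(a/b)\big),
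\end{equation}
which holds with absolute constants. Indeed, the ratio of the two sides is a positive continuous function of $a/b$, with positive finite limits at $0$, $1$ and $\infty$.

\emph{The terms $\Phi_n$ and $\Gamma_n$.} Lemma~\ref{lem}(a) gives $\Phi_n\le I_n$. Since $S_n$ lies between $S_{n-1}$ and $m_n$, and $S_{n+1}$ lies between $S_n$ and $m_{n+1}$, Lemma~\ref{lem}(d) gives
\begin{equation}\label{eq:hel}
(\sqrt{m_n}-\sqrt{S_n})^2\le\frac{2g_{n-1}}\tau,\qquad(\sqrt{m_n}-\sqrt{S_{n+1}})^2\le\frac{4(g_{n-1}+g_n)}\tau.
\end{equation}
Also $S_n\ge\tau m_n$. By~\eqref{eq:B}, it follows that $\Gamma_n\le K\Lambda J_{n-1}/\tau$.

\emph{The KL term.} First we show that
\begin{equation}\label{eq:catch}
m_n\le\max\{\tau^{-2},\,4S_{n+1}\}.
\end{equation}
If $m_n>\tau^{-2}$, then $S_n\ge\tau m_n\ge\nu$. So $t\ge\frac12$ in round $n$, and $S_{n+1}\ge m_{n+1}/2\ge m_n/4$.

Next, for numbers $m,S,s\ge1$ with $m\le\max\{\tau^{-2},4S\}$, we claim that
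\begin{equation}\label{eq:three}
B(m,s)\le KB(S,s)+K\Lambda(\sqrt m-\sqrt S)^2.
\end{equation}
There are four cases.
\begin{itemize}
\item If $m\le4S$ and $S\le4s$, then $m/s\le16$. Use~\eqref{eq:B} and the triangle inequality.
\item If $m\le4S$ and $S>4s$, then $B(m,s)\le KS(1+\log(S/s))\le KB(S,s)$.
\item If $m>4S$ and $m\le s$, then $B(m,s)\le B(S,s)$, because $B(\cdot,s)$ decreases on $[0,s]$.
\item If $m>4S$ and $m>s$, then $m\le\tau^{-2}$. So $B(m,s)\le K\Lambda m\le K\Lambda(\sqrt m-\sqrt S)^2$.
\end{itemize}

We also have $B(r,1)\le KB(1+r,2)$ for $r\ge0$, by the argument used for~\eqref{eq:B}. Moreover, $s=\E_pm_n=2$ minimizes $\E_pB(m_n,s)$. We may therefore take $s=\E_pS_{n+1}$ and apply~\eqref{eq:hel}--\eqref{eq:three}:
\[
\KL(q_n\|p)\le K\,\E_pB(m_n,s)\le K\,\Ent_p(S_{n+1})+K\Lambda\,\frac{J_{n-1}+J_n}\tau.
\]
By~\eqref{eq:LS} and Lemma~\ref{lem}(a), $\Ent_p(S_{n+1})\le2I_{n+1}/\lambda$.

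\emph{Conclusion.} Collect the three bounds and use $\nu\le1/\tau$, \eqref{eq:omega} and~\eqref{eq:lyap}:
\[
L_{n+2}\le L_n\le K\Big(\frac{I_{n+1}}\lambda+\frac{\eta I_n}\tau+\Lambda\,\frac{J_{n-1}+J_n}\tau\Big)\le\frac K\omega\,(L_{n-1}-L_{n+2}).
\]
Thus every three rounds divide $L$ by at least $1+\omega/K$. The claim follows from $\omega\le1$ and $L_0\le2\KL_0$.
\end{proof}

When $\tau$ is much smaller than $\eta\sqrt\lambda$, our rate $\omega$ for individual iterates deteriorates. Averaging removes this loss. Let $\bar q_N=\frac1N\sum_{n=1}^Nq_n$, the distribution of a sample drawn from a uniformly random iterate.

\begin{theorem}\label{thm:avg}
Assume~\eqref{eq:C}, \eqref{eq:step} and~\eqref{eq:P}. For every $N\ge1/\tau$,
\[
\TV(\bar q_N,p)^2\le K\,\frac{\KL_0}{\eta\lambda N}.
\]
\end{theorem}

\begin{proof}
Put $X=\KL_0/(\eta\lambda N)$, and use the seminorm $[f]=\E_p|f-\E_pf|$. For any constant $a$ it satisfies $[f]\le2\E_p|f-a|$. Sum~\eqref{eq:m} over the first $N$ rounds. The increments $\delta$ telescope and $u_0$ is constant, so
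\begin{equation}\label{eq:avg}
2\TV(\bar q_N,p)\le\frac1N\sum_{n=1}^N[S_n]+\frac\nu N[u_N]+\frac2N\sum_{n<N}\E_p\,\nu\psi(u_{n+1}-u_n).
\end{equation}
Theorem~\ref{thm:lyap} and $\beta\ge16K_1\eta$ give $\sum_n(I_n+J_n)\le K\,\KL_0/\eta$. By Lemma~\ref{lem}(c), the last term of~\eqref{eq:avg} is at most $KX$.

For the first term, take $a=(\E_p\sqrt{S_n})^2$. Cauchy--Schwarz and~\eqref{eq:P} give
\[
[S_n]\le4\big(\Var_p(\sqrt{S_n})\,\E_pS_n\big)^{1/2}\le4\big(2I_n\,\E_pS_n/\lambda\big)^{1/2}.
\]
Taking expectations in the summed identity~\eqref{eq:m}, and using $u_N\le0$, gives
\[
\frac1N\sum_{n=1}^N\E_pS_n\le2+\frac\nu N\log2\le3.
\]
By Cauchy--Schwarz again, the first term is at most $K\sqrt X$.

For the middle term, assume $\nu>0$. Let $a$ be a median of $u_N$ under $p$. Set $f=\chi(u_N-a)$, where $\chi(s)=\mathrm{sign}(s)\sqrt{H(|s|)}$. The function $\chi$ is odd and increasing, and it is concave on $[0,\infty)$. Hence $(\Delta f)_+^2\le4H(\Delta u_N)$. Since $f$ has median zero, \eqref{eq:P} applied to $-f$ gives
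\[
\E_pH(|u_N-a|)=\E_pf^2\le2\Var_p(f)\le\frac{8\Phi_N}\lambda\le\frac{16\,\KL_0}{\eta\nu\lambda}.
\]
Now $|s|\le\sqrt{2H(|s|)}+2H(|s|)$ and $\nu\le N$, so the middle term is at most $K(\sqrt X+X)$.

Altogether $\TV(\bar q_N,p)\le K(\sqrt X+X)$. The claim follows because total variation is at most $1$.
\end{proof}

\subsection{Bottlenecks}\label{sec:lower}

Adversarial nets were motivated in part by the poor mixing of Markov chains. With local moves, the obstruction reappears during training.

\begin{proposition}\label{prop:lower}
Assume~\eqref{eq:C} and $\eta\le1/(4C)$, and let $\tau\in(0,1]$. Suppose $0<p(A)\le\frac12$, and put $\varphi=\Pr(x\in A,\,y\notin A)/p(A)$. If $q_0=p(\cdot\mid A)$, then
\[
\TV(q_N,p)\ge\tfrac14\qquad\text{for all }N\le\frac\tau{2\sqrt\varphi}.
\]
\end{proposition}

\begin{proof}
Let $M_n=\max_{j\le n}\operatorname{ess\,sup}m_j$. We show that $M_n$ grows at most linearly. By~\eqref{eq:C}, if $r_x\rho\le b(y)$ for almost every pair, then one round increases $m(y)$ by at most $\eta Cb(y)\le b(y)/4$. In particular $m_{n+1}\le m_n+M_n/4$. Since $q_1=q_0$, this gives $M_2\le\frac54M_0$.

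Let $n\ge2$ and $M=M_n$. If $m_n(y)\le M/2$, then $m_{n+1}(y)\le M$. Otherwise $m_{n-1}(y)\ge M/4$, and so $D_{n-1}(y)\le4/(\tau M)$. By~\eqref{eq:S}, $S_n=(m_n+\nu)/(1+\nu D_{n-1})$. Therefore
\[
\frac{S_n(y)}{S_n(x)}\ge\frac{m_n(y)}M-\nu D_{n-1}(y).
\]
Since $\rho\le2(1-S_n(y)/S_n(x))_+$, we get $r_x\rho\le2(M-m_n(y))+8/\tau^2$. Thus $m_{n+1}(y)\le M+2/\tau^2$ in both cases.

As $M_0=1+1/p(A)$, it follows that $p(A)M_n\le2+n/\tau^2$. The mass leaving $A$ in round $n$ is at most $\eta\varphi\,p(A)M_n$. Hence
\[
q_N(A^c)\le3\eta\varphi N^2/\tau^2\le\tfrac14,
\]
whereas $p(A^c)\ge\frac12$.
\end{proof}

\section{Examples}

\paragraph{Finite data spaces.}
Let $p$ have full support on a finite set and let $Q$ be irreducible. Then~\eqref{eq:C} holds. The form $\E(f_x-f_y)_+^2$ vanishes only on constants, so~\eqref{eq:P} holds by compactness. On a finite set, $\Ent_p(f^2)$ is bounded by a multiple of $\Var_p(f)$~\cite{diaconis}, so~\eqref{eq:LS} holds too. Under~\eqref{eq:step}, Algorithm~\ref{alg} therefore converges exponentially from every initial generator, including one collapsed to a single point.

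\paragraph{High-dimensional binary data.}
Let $p(x)\propto\exp(\frac12\sum_{i,j}w_{ij}x_ix_j)$ on $\{-1,1\}^d$, where $w$ is symmetric, has zero diagonal, and satisfies $\sum_j|w_{ij}|\le\frac14$ for every $i$. Let $Q$ flip a random coordinate and let $q_0$ be uniform. Then $C\le e^{1/2}$ and $\KL_0\le d/4$.

The theorem of Bauerschmidt and Bodineau~\cite{bb} gives
\[
\Ent_p(f^2)\le K\sum_i\E_p\big(f(x)-f(x^{(i)})\big)^2,
\]
where $x^{(i)}$ is $x$ with coordinate $i$ flipped. The probabilities of a move and of its reversal differ by a factor of at most $e^{1/2}$, so~\eqref{eq:LS} holds with $\lambda=c/d$. Take $\eta=\tau$ equal to a small absolute constant. Theorem~\ref{thm:exp} gives $\KL(q_n\|p)\le\epsilon$ after $O(d\log(2d/\epsilon))$ rounds, for every $\epsilon\in(0,1)$.

\paragraph{Gradient steps on a fine grid.}
Let $p\propto e^{-W}$ on the grid of mesh $h$ in the unit torus of dimension $d$. Assume that $W$ changes by at most $1$ between neighbors, and put $R=\max W-\min W$. Let $Q$ choose a random neighbor and let $q_0$ be uniform. Then $C\le e$ and $\KL_0\le R$. Comparison with simple random walk gives~\eqref{eq:P} with $\lambda=c\,e^{-R}h^2/d$.

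Assign each round the duration $\theta=\eta h^2/(2d)$ and set $\tau=\gamma\theta$. This is the scaling of Proposition~\ref{prop:pde}. For every $\gamma>0$, condition~\eqref{eq:step} holds once $\theta$ is small enough in terms of $h$, $d$ and $\gamma$. At any training time $T=N\theta\ge1/\gamma$, Theorem~\ref{thm:avg} gives
\[
\TV(\bar q_N,p)^2\le K\,\frac{R\,e^R}T.
\]
The constant does not depend on the mesh, the dimension or the speed $\gamma$ of the discriminator.

\section{Advantages and disadvantages}

The main limitation is that the results concern Algorithm~\ref{alg} in function space. The discriminator step uses the Fisher metric of the data, which it needs for the cancellation in Proposition~\ref{prop:energy}. In this metric it responds faster where the generator greatly overweights the data. We make no claim for Euclidean gradient steps on network weights. Theorem~\ref{thm:gap} admits any approximation that is accurate in $1/D$, but such accuracy can require many samples when $q$ is far from $p$.

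The generator uses finite differences and the non-saturating objective. For the limiting gradient flow we prove only an identity for smooth solutions, and do not show that they exist for all time. Finally, \eqref{eq:C} excludes moves that leave the support of the data. In particular it excludes the singular examples of~\cite{mescheder}.

Within this setting, the guarantees are global and hold in discrete time. The step sizes are constant and do not depend on the target accuracy. Neither objective is regularized, so the limit is the data distribution itself. A single proof covers the whole range from an optimal discriminator to one much slower than its generator.

\section{Conclusions and future work}

For the algorithm studied here, synchronization of the two players reduces to one inequality: the generator's step should be at most about the square root of the discriminator's. Several questions remain.
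\begin{enumerate}
\item \emph{Other metrics.} Does global convergence survive when the discriminator's metric is a kernel norm, or the Fisher metric of the mixture of real and generated samples?
\item \emph{Sharp rates.} Can $\omega$ be replaced by $\min\{\eta\lambda,\tau\}$ in Theorem~\ref{thm:exp}? Is the square root in~\eqref{eq:step} necessary?
\item \emph{Zero mesh.} Do the grid dynamics converge to a global weak solution of the equations in Proposition~\ref{prop:pde}?
\item \emph{Learned moves.} Can the generator adapt $Q$ during training so as to avoid the bottlenecks of Proposition~\ref{prop:lower}, while retaining a Lyapunov function?
\end{enumerate}

\end{document}
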